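# Nearly Instance-Optimal Debt Policies for Fair Advertisement Allocation Under Single-Swap Customer Choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** An advertising platform must turn random clicks into an outcome that respects budgets, delivers promised clicks, and treats customer groups fairly. With $T$ customers, the debt-weighted policy of Li, Rong, Zhang, and Zheng (2023) comes within $O(T^{-1/2})$ of the fluid bound. The optimal policy often converges faster. We construct one policy that adapts to the rate of the instance. We assume a Lipschitz concave objective and known, substitutable choice models in which a customer clicks at most once and may always decline. We also assume the *single-swap* property: at most one ad enters along any edge of the polytope of click probabilities. The multinomial logit model with limited slots has this property. Up to an additive $\tilde O(1/T)$ in value and in the click-through requirements, our policy does at least as well as the optimal policy of a market that is smaller by a polylogarithmic factor. No nondegeneracy is needed. Without requirements, the guarantee also holds for root-mean-square regret, and this stronger form fails for every choice model in our class that lacks the single-swap property.

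*Key words:* Online Advertising, Assortment Optimization, Algorithmic Fairness, Decision-Dependent Uncertainty

## 1. Introduction

An e-commerce platform decides which sponsored products to display, but its customers decide which ones to click. Budgets, delivery contracts, and fairness audits are all written in terms of clicks, so they depend on an outcome that the platform controls only in distribution.

Li et al. (2023) address this problem with a target-debt framework. A convex program sets a click target for every ad and customer type, and a debt-weighted offer-set (DWO) policy then pursues the targets. They prove a per-customer gap of $O(T^{-1/2})$. They also note that re-solving attains $O(1/T)$ under regularity conditions, and leave a finer analysis of debt policies open.

Neither approach adapts to every instance. Section 6 gives examples in which both lose about $T^{-1/2}$, while the optimal policy loses about $1/T$. A good policy sometimes has to hold a reserve that the fluid solution regards as wasteful. The right reserve depends on the noise, and under customer choice the noise depends on the offer-sets displayed. This leads to our research question:

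> *For which choice models can a target-debt policy keep pace with the optimal dynamic policy on every instance, whatever the fairness metric and the budgets?*

### 1.1. Main Contributions

All results assume known, substitutable, single-click choice models with a positive no-click probability, and a Lipschitz concave objective.

**A condition on customer choice.** We introduce the single-swap property. It holds for multinomial logit (MNL) and generalized attraction choices under slot limits or other matroid constraints. We show that it allows the click noise of any plan to be exchanged for noise comparable to that of any other plan (Lemma 1).

**A guarantee on every instance.** For single-swap models, we let the targets respond affinely to past noise and use debts to carry out the exchange. With $T$ customers, this policy matches the optimal value for $T/\kappa$ customers up to $\tilde O(1/T)$ (Theorem 1). Budgets always hold, and requirements hold up to $\tilde O(1/T)$. For MNL choices with a slot limit and Gini or max-min fairness, the policy comes from one linear program and one second-order cone program, and

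$$\kappa=O\big(q^{-3}(v_{\max}/v_{\min})^2\log^2(nmT)\big).$$

Here $n$ and $m$ count ads and customer types, $q$ is a lower bound on the no-click probability, and $v$ denotes attraction values. The factor does not depend on the budgets, values, type probabilities, or distance from degeneracy.

**A converse.** Without requirements, our policy also controls the root-mean-square of realized regret. For every choice model that is not single-swap, there are instances on which no policy can do so unless the market is polynomially larger (Theorem 2). On those instances, low expected regret requires gambling.

Section 2 reviews the literature and Section 3 states the model. Sections 4 and 5 develop the target program and the policy. Section 6 gives examples and Section 7 concludes. Proofs are in the Appendix. We write $\circ$ for the coordinatewise product and $|P|$ for the entrywise absolute value. The notation $\tilde O$ hides powers of $\log T$ on a fixed instance.

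## 2. Literature Review

Our work draws on three streams: fair allocation and debt policies, sharp regret bounds, and affine decision rules.

Debt policies for service targets appear in Zhong et al. (2017). The closest work to ours is Li et al. (2023), from which we take the model, the two-stage design, and the compact description of feasible targets. Agrawal and Devanur (2015) and Balseiro et al. (2021) obtain square-root bounds for concave objectives.

Jasin and Kumar (2012) prove bounded total loss under customer choice for nondegenerate instances, and Balseiro et al. (2023) unify such results. Bumpensanti and Wang (2020), Vera and Banerjee (2021), and Chen and Wang (2025) relax nondegeneracy for accept-or-reject problems. Li, Wang, and Zhang (2026) obtain constant regret against the online optimum for one MNL segment with linear revenue and no slot limit. Arlotto et al. (2026) do so for single-resource selection with disappearing types. These last two results compare markets of equal size and are stronger than ours in their settings. We instead cover arbitrary Lipschitz concave objectives, many segments, slot limits, and changing traffic. Our comparison across market sizes is in the spirit of Bulow and Klemperer (1996).

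Affine rules with ellipsoidal uncertainty come from robust optimization (Ben-Tal et al. 2004). Bertsimas et al. (2010) and El Housni and Goyal (2018) prove guarantees for affine rules under exogenous uncertainty, and Jasin (2014) uses linear corrections in pricing. Our subject is uncertainty that the decisions themselves create.

We use several known tools. One is the likelihood-ratio derivative (Glynn 1990). Another is the level-one inequality (Talagrand 1996), whose relatives Chan et al. (2016) apply to the slacks of linear programs. The single-swap property resembles the single-improvement property of Gul and Stacchetti (1999). Our converse uses the fact that a controlled martingale can be made to concentrate at zero (see Gurel-Gurevich et al. 2014).

## 3. Model

### 3.1. Model Setup

**Customers.** There are $n$ ads and $m$ customer types, and $e=(i,j)$ denotes an ad-type pair. The horizon consists of $H$ consecutive *day-parts* of $T/H$ customers each. All horizons below are multiples of $H$. Each type belongs to one day-part, and $h(e)$ is the day-part of pair $e$. Arrivals are independent. Within its day-part, type $j$ arrives with probability $Hp^j>0$.

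The case $H=1$ is the setting of Li et al. (2023). Larger $H$ allows traffic to change and allows the objective to penalize uneven spending.

**Click-throughs.** A type-$j$ customer is shown a set $S$ from a family $\mathfrak S^j$ that is closed under taking subsets. She clicks ad $i\in S$ with known probability $\phi_i^j(S)$, independently of the past.

**Assumption 1.** *Each customer clicks at most one ad, and clicks none with probability at least $q>0$. If $i\in S'\subseteq S\in\mathfrak S^j$, then $\phi^j_i(S')\ge\phi^j_i(S)$.*

Define

$$\mathcal Q^j=\operatorname{conv}\{\phi^j(S):S\in\mathfrak S^j\},\qquad \mathcal A=\prod_j p^j\mathcal Q^j\subset\mathbb R^{nm}.$$

These sets are down-closed in the nonnegative orthant. Indeed, if $0\le\alpha\le\alpha'\in\mathcal Q^j$, then every $\theta$ satisfies

$$\theta\cdot\alpha\le\max_S\theta^+\cdot\phi^j(S)\le\max_S\theta\cdot\phi^j(S\cap\{i:\theta_i>0\}),$$

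so $\alpha\in\mathcal Q^j$ by separation.

For $\alpha\in\mathbb R^{nm}$, let $\alpha^{[h]}$ equal $H\alpha$ on the pairs of day-part $h$ and zero elsewhere. Let $y_t$ be the click vector of customer $t$, and let $\hat y_t$ be its conditional mean given the past. To *play* $\alpha\in\mathcal A$ in day-part $h$ is to randomize the offer-sets so that $\hat y_t=\alpha^{[h]}$. Every policy plays some history-dependent $\alpha_t\in\mathcal A$ at each time $t$.

**Value and fairness.** The fairness-adjusted value of a per-customer click vector $x$ is $V(x)=r\cdot x+\lambda F(x)$, where $r$ holds the click values and $F$ is a fairness metric.

**Assumption 2.** *On $\{x\ge0:\|x\|_1\le1\}$, the function $V$ is concave and $L$-Lipschitz in the $\ell_1$ norm.*

After adding a constant, we may take $|V|\le L$.

### 3.2. Stochastic Program Formulation

Budgets $B_i$ and requirements $\eta_i^{\mathcal C}$ are stated per customer, so $T$ measures market size. With bids $b_i>0$ and given collections $\mathfrak K_i$ of sets of types, put

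$$\mathcal X=\Big\{x\ge0:\|x\|_1\le1,\ b_i\sum_jx_i^j\le B_i\ \ \forall i\Big\},\qquad
\mathcal Y=\Big\{x:\sum_{j\in\mathcal C}x_i^j\ge\eta_i^{\mathcal C}\ \ \forall i,\ \mathcal C\in\mathfrak K_i\Big\}.$$

Writing $\bar y=T^{-1}\sum_ty_t$, the platform solves

$$\mathcal V^*(T)=\sup_\pi\big\{\mathbb EV(\bar y):\ \bar y\in\mathcal X\text{ a.s.},\ \mathbb E\bar y\in\mathcal Y\big\}.\tag{OP}$$

The fluid target problem is $\mathcal V^*_{\sf CT}=\max\{V(\alpha):\alpha\in\mathcal A\cap\mathcal X\cap\mathcal Y\}$. We assume it is feasible and fix any solution $\alpha^*$. By Jensen's inequality,

$$\operatorname{Gap}(T):=\mathcal V^*_{\sf CT}-\mathcal V^*(T)\ge0.$$

**Realized regret.** Suppose there are no requirements. A *shadow price* is a vector $\theta$ with $\|\theta\|_\infty\le L$ and

$$\mathcal V^*_{\sf CT}=\max_{x\in\mathcal X}\,[V(x)-\theta\cdot x]+\max_{a\in\mathcal A}\,\theta\cdot a.$$

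One exists by the minimax theorem, because down-closedness gives $\mathcal V^*_{\sf CT}=\max_{x\in\mathcal X,a\in\mathcal A}[V(x)-L\|x-a\|_1]$. With $\hat y=T^{-1}\sum_t\hat y_t\in\mathcal A$, define

$$\mathcal R=\mathcal V^*_{\sf CT}-V(\bar y)+\theta\cdot(\bar y-\hat y).$$

This is the realized loss after click luck, valued at the shadow price, has been removed. For a feasible policy, $\mathcal R\ge0$ and $\mathbb E\mathcal R=\mathcal V^*_{\sf CT}-\mathbb EV(\bar y)$. For a random variable we write $\|\mathcal R\|_2=(\mathbb E\mathcal R^2)^{1/2}$.

## 4. Reformulation and Exchange Conditions

### 4.1. Single-Swap Choice Models

**Definition 1.** A choice model is *single-swap* if any two adjacent vertices $\mu,\mu'$ of its polytope $\mathcal Q$ satisfy $|\operatorname{supp}\mu'\setminus\operatorname{supp}\mu|\le1$.

The generalized attraction model has

$$\phi_i(S)=\frac{v_i}{1+\sum_{i'\in S}\tilde v_{i'}},\qquad v_i>0,\quad 0\le\tilde v_i\le v_i.\tag{1}$$

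It includes MNL ($\tilde v=v$) and independent single-click demand ($\tilde v=0$). If $\mathfrak S$ is a matroid, then $\mathcal Q$ is the image of the matroid polytope under the projective map $x\mapsto v\circ x/(1+\tilde v\cdot x)$. This map preserves edges and supports. Edges of a matroid polytope add, drop, or swap one element (Topkis 1984), so the model is single-swap.

For a contrasting example, let a page hold either one wide ad or up to two narrow ads, under MNL choice. Then $\mathcal Q$ is a pyramid. Its apex, the wide ad, is adjacent to the vertex that shows both narrow ads, so the property fails.

**Lemma 1 (Noise Exchange).** *Suppose Assumption 1 holds and every type is single-swap. There are constants $\sigma\ge1/q$ and $\rho\ge1$, depending only on the choice models, with the following property. For each ordered pair $(\alpha,\alpha')$ in $\mathcal A$, with midpoint $\beta$, there is a matrix $P$, block diagonal by type, such that*

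- **(E1)** *$\beta+(I-P)(\varepsilon\circ\beta)\in\mathcal A$ whenever $\|\varepsilon\|_\infty\le1/\sigma$;*
- **(E2)** *$|P|\beta\le\sigma\alpha$;*
- **(E3)** *every column of $P$ has $\ell_1$ norm at most $\rho$.*

*For model (1) with $\mathfrak S^j=\{S:|S|\le K\}$, one can take $\sigma=4/q$ and $\rho=2v_{\max}/v_{\min}$, and $P$ is computable in polynomial time.*

When the platform plays $\beta$, (E1) lets it cancel the part $I-P$ of the noise. By (E2) and (E3), the remaining part is comparable to the noise of $\alpha$.

### 4.2. Problem Reformulation With Adjustable Targets

We distinguish two ways in which an instance can be presented. Let $\mathcal Z_0=\{(x,f):x\in\mathcal X,\ -L\le f\le V(x)\}$ and $J=\lceil\log_2T\rceil+1$.

- *Polyhedral case.* The set $\mathcal Z_0$ is the projection of a polytope $\mathcal Z$, and $\mathcal A$ and $\mathcal Z$ are given by at most $N$ linear inequalities in total, where $N\ge nm+2$. Put $D=1$.
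- *General case.* Put $\mathcal Z=\mathcal Z_0$, $N=nm+2$, and $D=nmJ$.

Model (1) with a slot limit and Gini, max-min, or disparate-impact fairness is polyhedral with $N=O(nm^2)$. Set

$$\Lambda=4\log(NT),\qquad \nu^2=\frac{128\sigma\rho\Lambda}{T},\qquad \chi=64\sigma^2\Lambda,$$

$$\kappa=2^{18}\sigma^3\rho^2D^2\Lambda^2,\qquad E_T=\frac{\sigma^3\rho\,nm\,D\,\Lambda^{3/2}}{T}.$$

Divide each day-part into epochs of weights $w_k=2^{-k}$ for $1\le k<J$ and $w_J=2^{1-J}$. These weights sum to one. Also put $w_0=1$.

Call $(e,k)$, for $1\le k\le J$, *active* if $w_k\alpha_e^*\ge(\chi D\nu)^2$. A noise vector $\xi=(\xi_{e,k})$ is supported on the active indices, and $\xi_k\in\mathbb R^{nm}$ denotes its epoch-$k$ part. Define

$$\mathcal B_s=\Big\{\xi:\sum_{(e,k)\text{ active}}\frac{\xi_{e,k}^2}{w_k\alpha^*_e}\le s^2\Big\}.$$

In the polyhedral case, let $\mathcal U=\mathcal B_\nu$. In the general case, let $\mathcal U$ be the convex hull of the endpoints of the coordinate axes of $\mathcal B_{D\nu}$. In both cases, $\mathcal B_\nu\subseteq\mathcal U\subseteq\mathcal B_{D\nu}$.

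The *adjustable target problem* chooses affine maps $a_1(\xi),\dots,a_J(\xi)$ and $z(\xi)=(x(\xi),f(\xi),\dots)$:

$$\begin{aligned}
W=\max\ &f(0)\\
\text{s.t. }&a_k(\xi)\in\mathcal A,\quad z(\xi)\in\mathcal Z\qquad\text{for all }k\text{ and all }\xi\in\mathcal U,\\
&x(\xi)-\textstyle\sum_k\big(w_ka_k(\xi)+\xi_k\big)\text{ is a constant of }\ell_1\text{ norm at most }2/T,\\
&\operatorname{dist}_1(x(0),\mathcal Y)\le2/T,\\
&a_{k,e}\text{ depends on }\xi_{e',l}\text{ only if }(h(e'),l)\le(h(e),k)\text{ lexicographically.}
\end{aligned}\tag{ATP}$$

In the polyhedral case, (ATP) is a second-order cone program of size polynomial in the input and in $\log T$. In the general case, it is a convex program whose first constraint needs to be imposed at only $2nmJ$ points or fewer.

The program uses only the noise level of $\alpha^*$. Nevertheless, it dominates every policy for a smaller market, including policies that select less noisy offer-sets.

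**Proposition 1.** *Suppose Assumptions 1 and 2 hold and every type is single-swap. If (OP) is feasible for a horizon $T_0\le T/\kappa$, then (ATP) is feasible and*

$$\mathcal V^*_{\sf CT}-W\le\tfrac12\operatorname{Gap}(T_0)+2L/T.$$

## 5. Algorithm for Advertisement Allocation

### 5.1. Adjustable Target-Debt Policy

---

**Algorithm 1.** Adjustable Target-Debt (ATD) Policy

**Initialize:** Compute $\alpha^*$ and solve (ATP).

**For each day-part $h$, run phases $k=0,\dots,J-1$ of $\tau_k=\lfloor w_kT/(2H)\rfloor$ customers:**

1. If $k=0$, set $a=\alpha^*$. Otherwise, let $a$ equal $a_k(\xi)$ on day-part $h$ and $\alpha^*$ elsewhere, and reset $a=\alpha^*$ if this vector is not in $\mathcal A$.
2. Let $\beta=(\alpha^*+a)/2$. Take $P$ from Lemma 1 for the pair $(\alpha^*,a)$, and set the debt vector $d$ to zero.
3. For each customer, put $\varepsilon=\operatorname{sign}(d)/\sigma$ and play $\alpha_t=\beta+(I-P)(\varepsilon\circ\beta)$. Record the click vector $y_t'$ and update
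$$d\leftarrow d+\big(\alpha_t^{[h]}-y'_t\big)-(\varepsilon\circ\beta)^{[h]}.$$
4. Let $M$ be the sum of $y'_t-\alpha_t^{[h]}$ over the phase. Set $\xi_{e,k+1}=4(PM)_e/T$ for the active indices of day-part $h$.

The remaining customers of the day-part, at most $J+1$, see no ads.

---

By the last constraint of (ATP), Step 1 uses only coordinates of $\xi$ that have already been set.

**Budgets.** When an ad cannot pay for another click, the policy plays $\alpha_t$ with that ad's coordinates set to zero. Down-closedness makes this possible. If no real click occurs, the policy records a fictitious click on a blocked pair $e$ with probability $\alpha^{[h]}_{t,e}/\mathbb P(\text{no real click}\mid\text{past})$. Thus the recorded vector $y'_t$ always has conditional mean $\alpha_t^{[h]}$. It differs from the real vector $y_t$ only on blocked ads.

### 5.2. Performance Analysis

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and every type is single-swap. Let (OP) be feasible for a horizon $T_0\le T/\kappa$. With $T$ customers, the ATD policy never exceeds a budget. Moreover, for an absolute constant $C$:*

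*(a) $\mathcal V^*_{\sf CT}-\mathbb EV(\bar y)\le\frac18\operatorname{Gap}(T_0)+CLE_T$. In particular, $\mathbb EV(\bar y)\ge\mathcal V^*(T_0)-CLE_T$.*

*(b) $\operatorname{dist}_1(\mathbb E\bar y,\mathcal Y)\le CE_T$.*

*(c) If there are no requirements, then $\|\mathcal R\|_2\le\frac12\operatorname{Gap}(T_0)+CLE_T$ for every shadow price.*

**Corollary 1.** *Fix an instance satisfying Assumptions 1 and 2 with single-swap types, and let $0<s\le1$. If $\operatorname{Gap}(T)=O(T^{-s})$, then ATD is within $\tilde O(T^{-s})$ of the fluid bound and meets the requirements up to $\tilde O(1/T)$. If some point of $\mathcal A\cap\mathcal X$ satisfies all requirements strictly, then for large $T$ a random choice between ATD and a static policy attains the same rate and is exactly feasible.*

Thus any convergence exponent up to one that some policy attains is also attained by ATD, which does not need to know it. The next theorem shows that part (c) characterizes the single-swap models.

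**Theorem 2.** *Let a choice model satisfy Assumption 1 and fail to be single-swap. There are constants $c,C>0$ with the following property. For every large even $T_0$, there is a polyhedral instance with $H=1$, two types following this model, $L,N\le C$, nonbinding budgets, and no requirements, in which*

$$\operatorname{Gap}(T_0)\le C/T_0.$$

*For a shadow price of this instance, every policy and every horizon $T\ge T_0$ satisfy*

$$\|\mathcal R\|_2\ge c\,T^{-3/4}\,T_0^{-1/8}.$$

On these instances, reaching $\|\mathcal R\|_2=O(1/T_0)$ takes $\Omega(T_0^{7/6})$ customers. Hence no policy satisfies Theorem 1(c) with polylogarithmic $\kappa$ and $TE_T$.

### 5.3. Discussions

**Estimating the optimal gap.** Without requirements, Proposition 1 and the proof of Theorem 1 give

$$4\operatorname{Gap}(T)-O(LE_T)\le\mathcal V^*_{\sf CT}-W\le\tfrac12\operatorname{Gap}(T_0)+2L/T\qquad(T_0\le T/\kappa).$$

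For single-swap models, a convex program therefore measures how much the fluid bound overstates the attainable value, up to the change in market size.

**Scope.** Theorem 1 compares different market sizes and does not assert bounded regret against $\mathcal V^*(T)$. When $\operatorname{Gap}(T)$ has order $T^{-1/2}$, it does not improve on the rate of DWO. The constants are large and have not been optimized. Theorem 2 concerns root-mean-square regret and does not exclude guarantees that hold only in expectation.

## 6. Analytical Examples

Both examples have one ad with unit value and bid, which is clicked with probability $1/2$ when shown.

**A reserve that the fluid solution omits.** Take two day-parts with one type each, budget $1/4$, and $V(x)=x^1+x^2-(x^1)^2$, where the superscript on $x$ is the type. The unique fluid solution is $(0,1/4)$, and re-solving during the first day-part returns the same point. DWO and fluid re-solving therefore withhold the ad during that day-part. They earn at most

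$$T^{-1}\,\mathbb E\min\{\operatorname{Bin}(T/2,1/2),\,T/4\}=1/4-\Theta(T^{-1/2}).$$

Collecting $\lceil\sqrt{T\log T}\rceil$ clicks in the first day-part loses only $O(\log T/T)$, by Hoeffding's inequality. Hence ATD loses $\tilde O(1/T)$.

**A nearly degenerate budget.** This example follows Bumpensanti and Wang (2020). Take $H=m=1$, $F=0$, and budget $1/2-\delta$ with $\delta=T^{-1/2}\log^2T$. Showing the ad until its budget is spent gives $\operatorname{Gap}(T_0)\le1/T_0+e^{-2\delta^2T_0}$. Hence ATD loses $O(\log^2T/T)$.

Under DWO or every-period re-solving, the expected budget with $\tau$ customers left is at least $(1/2-\delta)\tau-1$. By Jensen's inequality, the expected unspent budget is at least

$$\mathbb E\big[(1/2-\delta)\tau-1-\operatorname{Bin}(\tau,1/2)\big]^+.$$

For $\tau=\lfloor c/\delta^2\rfloor$ with a small constant $c$, this is $\Omega(1/\delta)$. Both policies thus lose $\Omega(T^{-1/2}/\log^2T)$ per customer.

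## 7. Conclusion

Under Assumptions 1 and 2 and single-swap choices, adjustable targets and debts match the optimal policy of a polylogarithmically smaller market, up to $\tilde O(1/T)$ in value and requirements. On instances without requirements, the single-swap property is exactly what allows this in root mean square. We do not know whether the logarithmic factors can be removed, or how much of the guarantee survives when choice probabilities must be learned.

## Appendix. Proof of Statements

We use three standard facts. All martingales start at zero.

- **(F1)** If a martingale $Z$ has increments bounded by $1/|s|$, and its conditional variances sum to at most $v$ surely, then $\mathbb Ee^{sZ}\le e^{s^2v}$. This follows from $e^x\le1+x+x^2$ for $|x|\le1$.
- **(F2)** If an affine function is nonnegative on a compact convex set of dimension $l$, then its value at the centroid is at least $1/(l+1)$ times its maximum.
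- **(F3)** If $S$ is the square root of the sum of squared increments of a martingale with final value $M$, then $\mathbb P(S>s)\le3\,\mathbb E|M|/s$ for all $s>0$ (Burkholder 1973).

Below, $\mathbf e_i$ denotes a unit vector.

### Proof of Lemma 1

It suffices to treat one polytope $\mathcal Q$. Put $Q=P\operatorname{diag}(\beta)$. The three conditions then read

$$\beta+(\operatorname{diag}\beta-Q)\varepsilon\in\mathcal Q,\qquad |Q|\mathbf 1\le\sigma\alpha,\qquad \|Q\mathbf e_i\|_1\le\rho\beta_i.$$

They are convex in $(\alpha,\alpha',Q)$, and $P$ is recovered from $Q$ by using zero columns where $\beta_i=0$. We may therefore assume that $\alpha$ and $\alpha'$ are vertices. Let $\mathcal I=\operatorname{supp}\alpha'\setminus\operatorname{supp}\alpha$, and put $P\mathbf e_i=\mathbf e_i$ for $i\notin\mathcal I$.

*Single-swap models.* Write $\alpha'-\alpha=\sum_\mu c_\mu(\mu-\alpha)$, where $\mu$ ranges over the neighbors of $\alpha$ and $c_\mu\ge0$. For $i\in\mathcal I$, define

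$$g_i=\sum_{\mu:\,\mu_i>0}c_\mu(\mu-\alpha),\qquad P\mathbf e_i=\mathbf e_i-g_i/\alpha_i'.$$

By the single-swap property, no neighbor appears in two of these sums, and $P\mathbf e_i$ is supported on $\operatorname{supp}\alpha$. Hence (E2) and (E3) hold with finite constants.

Let $\varepsilon_\mu=\varepsilon_i$ if $\mu$ appears in $g_i$, and $\varepsilon_\mu=0$ otherwise. For any $s$,

$$\beta+(I-P)(\varepsilon\circ\beta)=\alpha+(\tfrac12-s)(\alpha'-\alpha)+\sum_\mu(s+\tfrac12\varepsilon_\mu)c_\mu(\mu-\alpha).$$

For small $s>0$ and $\|\varepsilon\|_\infty\le2s$, this is a convex combination of vertices, which gives (E1). There are finitely many pairs of vertices, so the constants can be chosen uniformly.

*Model (1) with a slot limit.* Here $\mathcal Q$ consists of the vectors $v\circ\zeta$ such that $\zeta_0+\tilde v\cdot\zeta=1$ and $(\zeta,\zeta_0)$ lies in the cone

$$0\le\zeta_i\le\zeta_0,\qquad\sum_{i\ge1}\zeta_i\le K\zeta_0$$

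(Li et al. 2023, Proposition 5). Let $\alpha$ and $\alpha'$ correspond to sets $S$ and $S'$. Then $(\zeta,\zeta_0)=\zeta_0(\mathbf 1_S,1)$ with $\zeta_0=1/(1+\tilde v\cdot\mathbf 1_S)\in[q,1]$, and likewise for $S'$.

Match as many $i\in\mathcal I$ as possible to distinct ads $\bar\imath\in S\setminus S'$. At most $K-|S|$ ads remain unmatched, and for those we read all terms involving $\bar\imath$ as zero. For $i\in\mathcal I$, put

$$P\mathbf e_i=\big[v_{\bar\imath}\mathbf e_{\bar\imath}+(\tilde v_i-\tilde v_{\bar\imath})\alpha\big]/v_i.$$

This gives (E3) with $\rho=2v_{\max}/v_{\min}$. The vector $|P|\beta$ vanishes outside $S$. On $S$, the identity columns contribute at most $\alpha/q$, and the two terms above contribute at most $\alpha/(2q)$ and $\alpha/q$. This gives (E2) with $\sigma=4/q$.

For (E1), let $\delta=\frac12\zeta_0'\sum_{i\in\mathcal I}\varepsilon_i(\mathbf e_i-\mathbf e_{\bar\imath})$. The perturbed point corresponds to

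$$\tfrac12(\zeta',\zeta_0')+(\tfrac12-\tilde v\cdot\delta)(\zeta,\zeta_0)+(\delta,0),$$

which satisfies the normalization. We have $|\tilde v\cdot\delta|\le1/(\sigma q)=1/4$. Before $\delta$ is added, each coordinate that it changes therefore has slack at least $q/4$ on both sides, and the slot constraint has slack at least $(K-|S|)q/4$. Since $\|\delta\|_\infty\le q/8$ and $\sum_i\delta_i\le(K-|S|)q/8$, the point lies in the cone.

Finally, a point of this polytope can be decomposed into vertices in polynomial time, which yields $P$ for arbitrary pairs. □

### Proof of Proposition 1

Fix a feasible policy for $T_0$ customers, with plays $\alpha_t$. We average it with $\alpha^*$ and differentiate its mean behavior with respect to a perturbation of the click probabilities. Let $\beta_t=(\alpha_t+\alpha^*)/2$. Take $P_t$ from Lemma 1 for the ordered pair $(\alpha_t,\alpha^*)$, so that

$$|P_t|\alpha^*\le2|P_t|\beta_t\le2\sigma\alpha_t.\tag{2}$$

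**Step 1. Epoch labels.** Split $(0,1]$ into consecutive intervals of lengths $w_1,\dots,w_J$. The $l$th customer of a day-part draws an independent uniform point in $((l-1)H/T_0,\,lH/T_0]$. Her label $k(t)$ is the index of the interval containing it. Within a day-part, labels are nondecreasing, and label $k$ occurs $w_kT_0/H$ times in expectation.

For a sequence of vectors $(\gamma_t)$, define

$$\langle\gamma\rangle_{k,e}=\frac{H}{w_kT_0}\sum_{t\text{ in day-part }h(e),\ k(t)=k}\gamma_{t,e}.$$

Let $\tilde z=(\tilde x,\tilde f,\dots)\in\mathcal Z$ be the midpoint of lifts of $(\alpha^*,V(\alpha^*))$ and $(\bar y,V(\bar y))$. Then

$$\tilde x=\sum_kw_k\langle\beta\rangle_k+\frac1{2T_0}\sum_t(y_t-\hat y_t).\tag{3}$$

**Step 2. The score.** Given $\xi$, let $u_{k,e}=\xi_{e,k}/(w_k\alpha_e^*)$ on active indices, and zero otherwise. Put $g_t=u_{k(t)}\circ\alpha^*$, so that $w_k\mathbb E\langle g\rangle_k=\xi_k$.

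Define $\gamma_{t,e}=2(P_tg_t)_e/\alpha_{t,e}$. By (2), the numerator vanishes whenever the denominator does, and we then take the ratio to be zero. Let $y_{t,0}$ indicate that customer $t$ does not click, and let $\hat y_{t,0}\ge1/\sigma$ be its conditional mean. Set

$$Z_t=\gamma_t\cdot y_t-(\gamma_t\cdot\hat y_t)\frac{y_{t,0}}{\hat y_{t,0}},\qquad Z=\sum_tZ_t.$$

The variable $Z$ is linear in $\xi$. For $t$ in day-part $h$, conditionally on the past and on all labels,

$$\mathbb EZ_t=0,\qquad\mathbb E[Z_ty_t]=2(P_tg_t)^{[h]},\qquad\mathbb EZ_t^2\le\sigma\sum_e\hat y_{t,e}\gamma_{t,e}^2.\tag{4}$$

Now let $\xi\in\mathcal B_{D\nu}$. The definition of active indices gives $\|u_k\|_\infty\le1/\chi$. By (2), $\|\gamma_t\|_\infty\le4\sigma/\chi$, and so $|Z_t|\le4\sigma^2/\chi=1/(16\Lambda)$. The Cauchy–Schwarz inequality and (2) give

$$(P_tg_t)_e^2\le2\sigma\alpha_{t,e}\sum_{e'}|P_{t,ee'}|\,\alpha^*_{e'}u_{k(t),e'}^2.$$

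By (E3), the last bound in (4) is therefore at most $8\sigma^2\rho H\sum_{h(e)=h}\alpha^*_eu_{k(t),e}^2$.

Reveal each label together with its customer. The conditional variances then sum to at most $8\sigma^2\rho T_0D^2\nu^2$, which is at most $1/(256\Lambda)$ because $T_0\le T/\kappa$. By (F1), $\mathbb Ee^{-16\Lambda Z}\le e^\Lambda$. Since $-16\Lambda Z\le2\Lambda+e^{-16\Lambda Z-2\Lambda}$, every random variable $X\in[0,X_{\max}]$ satisfies

$$\mathbb E[XZ]\ge-\tfrac18\mathbb EX-X_{\max}e^{-\Lambda}.\tag{5}$$

**Step 3. The affine maps.** Let $a^\circ$ and $z^\circ$ be the centroids of $\mathcal A$ and $\mathcal Z$. Define

$$\begin{aligned}
a_k(\xi)&=(1-\tfrac1T)\,\mathbb E\langle\beta\rangle_k+\tfrac1Ta^\circ+\mathbb E[Z\langle\beta\rangle_k]-\mathbb E\langle(I-P)g\rangle_k,\\
z(\xi)&=(1-\tfrac1T)\,\mathbb E\tilde z+\tfrac1Tz^\circ+\mathbb E[Z\tilde z].
\end{aligned}$$

By (3), (4), and the orthogonality of martingale differences,

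$$\mathbb E[Z\tilde x]=\sum_kw_k\big(\mathbb E[Z\langle\beta\rangle_k]+\mathbb E\langle Pg\rangle_k\big).$$

Also $\mathbb E\tilde x=\sum_kw_k\mathbb E\langle\beta\rangle_k$. Hence $x(\xi)-\sum_k(w_ka_k(\xi)+\xi_k)=(x^\circ-a^\circ)/T$, which gives the second constraint of (ATP). The third holds because $\mathbb E\tilde x\in\mathcal Y$.

For the fourth constraint, note that the terms of customer $t$ involve only the coordinates of $\xi$ with her day-part and label. If these come after $(h(e),k)$, then, given the labels, $\langle\beta\rangle_{k,e}$ is determined before time $t$. Its product with $Z_t$ then has conditional mean zero.

**Step 4. Feasibility on $\mathcal B_{D\nu}$.** Fix $k$ and a type $j$. Let $s$ be an affine function of the type-$j$ coordinates that is nonnegative on $\mathcal A$, with maximum $s_{\max}$ and linear part $s_{\rm lin}$. Put

$$X=\frac H{w_kT_0}\sum_ts(\beta_t),$$

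where the sum runs over customers with label $k$ in the day-part of $j$. Then $0\le X\le s_{\max}/w_k\le2Ts_{\max}$ and $\mathbb EX=s(\mathbb E\langle\beta\rangle_k)$. Since $Z$ has mean zero given the labels, $\mathbb E[XZ]=s_{\rm lin}(\mathbb E[Z\langle\beta\rangle_k])$.

We can write $g_t=\varepsilon\circ\beta_t$ with $\|\varepsilon\|_\infty\le2/\chi$. Applying (E1) with both signs gives

$$|s_{\rm lin}((I-P_t)g_t)|\le(2\sigma/\chi)\,s(\beta_t)\le s(\beta_t)/8.$$

Combining this with (5) and (F2),

$$s(a_k(\xi))\ge\Big(1-\frac1T-\frac14\Big)\mathbb EX+s_{\max}\Big(\frac1{NT}-2Te^{-\Lambda}\Big)\ge0.$$

Thus $a_k(\xi)\in\mathcal A$. The same argument with $X=s(\tilde z)$, for $s$ nonnegative on $\mathcal Z$, gives $z(\xi)\in\mathcal Z$.

Finally, $f(0)\ge\frac12\mathcal V^*_{\sf CT}+\frac12\mathbb EV(\bar y)-2L/T$. Taking the supremum over policies completes the proof. □

### Proof of Theorem 1

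Budgets hold by construction. In this proof, $\xi$ is the final vector produced by Algorithm 1, and all implied constants are absolute.

**Step 1. The noise stays in range.** By (E1), $2\beta-\alpha_t\in\mathcal A$, so $\alpha_t\le2\beta$. For $u$ supported on day-part $h$, the Cauchy–Schwarz inequality, (E3), and (E2) bound the conditional variance:

$$\operatorname{Var}(u\cdot Py_t')\le2H\sum_e\beta_e(P^\top u)_e^2\le2\sigma\rho H\sum_e\alpha^*_eu_e^2.\tag{6}$$

Let $\ell(\xi)=\sum u_{e,k}\xi_{e,k}$, summed over active indices, have maximum one on $\mathcal B_\nu$. This means that $\nu^2\sum w_k\alpha^*_eu_{e,k}^2=1$, and hence $|u_{e,k}|\le1/(\chi\nu^2)$. The variable $\ell(\xi)$ is the final value of a martingale whose increments are at most $8\rho/(T\chi\nu^2)\le1/(2\Lambda)$ in absolute value.

Since $\tau_{k-1}\le w_kT/H$, inequality (6) bounds its total conditional variance by $32\sigma\rho/(T\nu^2)=1/(4\Lambda)$. Using (F1) with $s=2\Lambda$, we obtain

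$$\mathbb E\ell(\xi)=0,\qquad\|\ell(\xi)\|_2\le1,\qquad\mathbb P(\ell(\xi)>1)\le e^{-\Lambda}.\tag{7}$$

Let $\mathcal G$ be the event that $z(\xi)\in\mathcal Z$ and $a_k(\xi)\in\mathcal A$ for all $k$. It is implied by at most $2NJ$ linear inequalities that are valid on $\mathcal B_\nu$. In the polyhedral case, these are the defining inequalities. In the general case, they are $|\xi_{e,k}|\le\nu\sqrt{w_k\alpha_e^*}$, which imply $\xi\in\mathcal U$. Hence

$$\mathbb P(\mathcal G^c)\le2NJe^{-\Lambda}\le(NT)^{-2}.$$

On $\mathcal G$, the algorithm never resets a target.

**Step 2. Debts stay small.** Fix a phase and a pair $e$ in its day-part. Let $\hat\beta=H\beta_e\le1$ and $\Phi=\exp(|d_e|/(4\sigma))$. Each increment of $d_e$ is $-\operatorname{sign}(d_e)\hat\beta/\sigma$ plus a centered term. That term is bounded by one and has variance at most $2\hat\beta$.

If $|d_e|\ge2$, the sign cannot reverse in one step, and (F1) gives

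$$\mathbb E[\Phi_{\rm next}\mid\text{past}]\le e^{-\hat\beta/(8\sigma^2)}\Phi.$$

If $|d_e|<2$, the expected absolute increment is at most $5\hat\beta$, and $\Phi$ is 1-Lipschitz in $d_e$ on $[-4,4]$. In both cases,

$$\mathbb E[\Phi_{\rm next}\mid\text{past}]\le\Big(1-\frac{\hat\beta}{16\sigma^2}\Big)\Phi+6\hat\beta.$$

By induction, $\mathbb E\Phi\le96\sigma^2$ throughout the phase. Hence $\|d_e\|_2=O(\sigma^2)$.

**Step 3. Accounting.** Summing the debt updates shows that the recorded clicks of a phase total

$$\tau_k\beta^{[h]}+PM-(I-P)d,$$

where $d$ is the final debt. Let $\bar y'=T^{-1}\sum_ty_t'$ and $x^\natural=\frac34\alpha^*+\frac14x(\xi)$. Sum over all phases and use the second constraint of (ATP). On $\mathcal G$, we have $x^\natural\in\mathcal X$, and $T(\bar y'-x^\natural)$ consists of three errors:

- Rounding and the constant in (ATP) contribute $O(HJ)$ in $\ell_1$ norm.
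- The debts contribute an $\ell_1$ norm with root mean square $O(nmJ\rho\sigma^2)$, by Step 2 and (E3).
- For each $e$, the inactive terms $(PM)_e$ form a martingale. By (6), its variance is at most $2\sigma\rho T\sum_{k\text{ inactive}}w_k\alpha_e^*\le4\sigma\rho T(\chi D\nu)^2$.

Thus there is a random variable $\Xi$ with $\|\Xi\|_2=O(E_T)$ such that $\|\bar y'-x^\natural\|_1\le\Xi$ on $\mathcal G$.

The fictitious clicks are the recorded clicks beyond the caps $\lfloor TB_i/b_i\rfloor$. On $\mathcal G$, there are at most $n+T\Xi$ of them, because $x^\natural\in\mathcal X$. Therefore

$$\|\bar y-x^\natural\|_1\le2\Xi+n/T\quad\text{on }\mathcal G.\tag{8}$$

**Step 4. Parts (a) and (b).** Let $g$ be affine with $|g|\le g_{\max}$ on $\mathcal B_\nu$. By (7) and the Cauchy–Schwarz inequality,

$$\big|\mathbb E[g(\xi)\mathbf 1_{\mathcal G}]-g(0)\big|\le2g_{\max}/(NT).\tag{9}$$

On $\mathcal G$, concavity gives $V(x^\natural)\ge\frac34\mathcal V^*_{\sf CT}+\frac14f(\xi)$. By (8) and (9),

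$$\mathcal V^*_{\sf CT}-\mathbb EV(\bar y)\le\tfrac14(\mathcal V^*_{\sf CT}-W)+O(LE_T).$$

Proposition 1 now gives (a). Applying (9) to each coordinate of $x$ shows that $\mathbb E\bar y$ is within $O(E_T)$ of $\frac34\alpha^*+\frac14x(0)$ in $\ell_1$ norm. This gives (b).

**Step 5. Part (c).** Let $c_1$ and $c_2$ be the two maxima in the definition of the shadow price. Put

$$R_1(x)=c_1-V(x)+\theta\cdot x,\qquad R_2(a)=c_2-\theta\cdot a.$$

These functions are nonnegative on $\mathcal X$ and $\mathcal A$, respectively, and both vanish at $\alpha^*$.

Let $\hat y'$ be the average conditional mean of the recorded clicks. The quantity $T\theta\cdot[(\bar y'-\hat y')-(\bar y-\hat y)]$ is the final value of a martingale. Its variance is at most $L^2$ times the expected number of fictitious clicks, which is $O(TE_T)$. Together with (8) and $TE_T\ge1$, this shows that on $\mathcal G$,

$$\mathcal R\le R_1(x^\natural)+R_2(\hat y')+\Xi',\qquad\text{where }\|\Xi'\|_2=O(LE_T).$$

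The function $R_2$ is a sum over day-parts of affine functions $R_2^h$, each nonnegative on $\mathcal A$ and zero at $\alpha^*$. Since $2\beta-\alpha_t\in\mathcal A$, we have $R_2^h(\alpha_t)\le2R_2^h(\beta)=R_2^h(a)$. Thus, on $\mathcal G$,

$$R_2(\hat y')\le\tfrac12\sum_{k\ge1}w_kR_2(a_k(\xi))+O(LHJ/T),\qquad R_1(x^\natural)\le\tfrac14\big[c_1-f(\xi)+\theta\cdot x(\xi)\big].$$

Define the affine function

$$s(\xi)=c_1-f(\xi)+\theta\cdot x(\xi)+\sum_{k\ge1}w_kR_2(a_k(\xi)).$$

It is nonnegative on $\mathcal B_\nu$, so (7) gives $\|s(\xi)\|_2\le2s(0)$. Moreover, $s(0)\le\mathcal V^*_{\sf CT}-W+2L/T$.

On $\mathcal G$, we have $0\le\mathcal R\le\frac12s(\xi)+\Xi'+O(LE_T)$. Outside $\mathcal G$, we have $0\le\mathcal R\le4L$. Hence $\|\mathcal R\|_2\le\mathcal V^*_{\sf CT}-W+O(LE_T)$, and Proposition 1 gives (c). □

### Proof of Corollary 1

The first claim is Theorem 1 with $T_0=H\lfloor T/(\kappa H)\rfloor$.

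For the second, suppose a point of $\mathcal A\cap\mathcal X$ exceeds every requirement by $\delta>0$. Playing it throughout, with exhausted ads blocked, loses at most $n+\sqrt{nT}$ clicks in expectation. For large $T$, this policy exceeds every requirement by $\delta/2$. Use it with probability $2CE_T/\delta$, and use ATD otherwise. All requirements then hold, and the value falls by $O(LE_T/\delta)$. □

### Proof of Theorem 2

Constants in this proof depend only on the choice model.

**Step 1. The instance.** Take adjacent vertices $\mu,\mu'$ with ads $1,2\in\operatorname{supp}\mu'\setminus\operatorname{supp}\mu$. The linear function $\psi(x)=\mu_2'x_1-\mu_1'x_2$ vanishes on the edge $[\mu,\mu']$. Choose $\theta$ whose maximum $\theta_0$ over $\mathcal Q$ is attained exactly on this edge. Scale it so that

$$\theta_0-\theta\cdot\alpha\ge|\psi(\alpha)|\qquad\text{for all }\alpha\in\mathcal Q.\tag{10}$$

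This is possible because it suffices to check the vertices.

Take two equally likely types $A$ and $B$, budgets $B_i=b_i$, and, up to an additive constant,

$$V(x)=\theta\cdot(x^A+x^B)-\big(T_0^{-1/2}-x_1^A\big)^+-\big(|\psi(x^A)|-x_1^B\big)^+-|\psi(x^B)|.$$

This function is concave, and $L$ and $N$ are bounded independently of $T_0$. For large $T_0$, the point $(\mu'/2,\mu/2)$ shows that $\mathcal V^*_{\sf CT}=\theta_0$ and that $(\theta,\theta)$ is a shadow price.

For horizon $T$, put $n_0=T/\sqrt{T_0}$. Let $X^j$ count the type-$j$ clicks on ad 1, and let $\Psi^j=T\psi(\bar y^j)$. Then

$$T\mathcal R=G+(n_0-X^A)^++(|\Psi^A|-X^B)^++|\Psi^B|,\tag{11}$$

where $G=T[\theta_0-\theta\cdot(\hat y^A+\hat y^B)]\ge0$.

**Step 2. Every policy has large root-mean-square regret.** Let $\Delta=\|T\mathcal R\|_2$, and let $M^j$ be the martingale part of $\Psi^j$. By (10), $|\Psi^j-M^j|\le G$.

In each period, $\psi(y_t^B)$ equals $\mu_2'$ after a type-$B$ click on ad 1, and equals zero with probability at least $1/2$. Hence $\mathbb E[(M^B)^2]\ge\frac12(\mu_2')^2\,\mathbb EX^B$. By (11), $|M^B|\le T\mathcal R$ and $|M^A|\le X^B+T\mathcal R$. It follows that

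$$\mathbb E|M^A|\le C\Delta^2+\Delta.$$

Suppose $\Delta\le n_0/4$. By (11) and Markov's inequality, $X^A\ge n_0/2$ with probability at least $1/2$. Each of these clicks moves $M^A$ by at least $\mu_2'/2$, so (F3) gives $\mathbb E|M^A|\ge c\sqrt{n_0}$.

Since $n_0\ge1$, we conclude that $\Delta\ge c'n_0^{1/4}$, whether or not $\Delta\le n_0/4$. Dividing by $T$ gives the stated lower bound.

**Step 3. Gambling gives small expected regret.** Let $T=T_0$, so that $n_0=\sqrt{T_0}$. Use the offer-set of $\mu$, with two exceptions:

- In the first half, give type $A$ the offer-set of $\mu'$ until both $X^A\ge n_0$ and $|\Psi^A|\le1$.
- In the second half, give type $B$ the offer-set of $\mu'$ until $X^B\ge|\Psi^A|$.

Then $G=0$, and both $\Psi^j$ are martingales with steps of size at most one. They move only while $\mu'$ is in use.

Reaching $X^A\ge n_0$ takes $O(n_0)$ periods in expectation. At that time, or at the end of the first half if it comes sooner, $\mathbb E|\Psi^A|=O(\sqrt{n_0})$. Afterward, $\Psi^A$ moves only while $|\Psi^A|>1$, so it cannot change sign. Its final value therefore satisfies $\mathbb E|\Psi^A|=O(T_0^{1/4})$.

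Using $\mu'$ for one type during a whole half yields at least $\mu_1'T_0/8$ clicks on ad 1, except with exponentially small probability. By (F3), the first rule thus fails to stop with probability $O(T_0^{1/4}/\sqrt{T_0})=O(T_0^{-1/4})$. The Cauchy–Schwarz inequality gives

$$\mathbb E\sqrt{|\Psi^A|}\le1+\sqrt{O(T_0^{-1/4})\cdot\mathbb E|\Psi^A|}=O(1).$$

Given the first half, the second rule runs for $O(|\Psi^A|+1)$ periods in expectation. Hence $\mathbb E|\Psi^B|\le C\,\mathbb E\sqrt{|\Psi^A|+1}=O(1)$.

Finally, Azuma's inequality gives $|\Psi^A|\le\mu_1'T_0/8$ except with exponentially small probability. The two middle terms of (11) are therefore zero except with exponentially small probability, and each is at most $T_0$. Thus $\mathbb E[T_0\mathcal R]=O(1)$, and $\operatorname{Gap}(T_0)\le C/T_0$. □
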